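\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Limits of the diagonally dominant parametrization of the Grassmann distribution for categorical and ordinal variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arai's structured Grassmann distribution models categorical and ordinal variables jointly, and an extended diagonally dominant parametrization keeps its probabilities nonnegative.
Numerical fits have suggested that this parametrization costs no flexibility.
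We describe exactly which distributions it produces and show that it can lose almost everything the structured model gains over independence.
Take a fixed number of variables with $k$ categories each, and any true distribution whose probabilities are within a fixed factor of uniform.
If the categories are listed in random order, the expected log-likelihood gain of the parametrization over independence tends to zero as $k\to\infty$.
Already for $3\times3$ tables, the fraction of the gain that is retained can be arbitrarily small.
Reordering the categories recovers every positive structured distribution of two variables, but not of three.
For an explicit distribution of $2k+2$ variables, every ordering gains at most $51/\sqrt k$ out of an available $\log2$.
We also give an order-invariant parametrization whose closure contains our explicit examples.
\end{abstract}

\noindent\textbf{Keywords:} Grassmann distribution, determinantal point process, diagonal dominance, P matrix

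\section{Introduction}
Survey answers, occupation codes and the letters of biological sequences are recorded as categorical or ordinal variables.
A joint model for many such variables must balance flexibility against computational cost.
The log-linear model has a normalizing constant with exponentially many terms, while the latent class model may need many classes~\cite{Agresti}.

The Grassmann distribution~\cite{Arai2021} is a third choice.
Its probabilities are principal minors of one matrix, so it is a determinantal point process with a nonsymmetric kernel~\cite{Gartrell,Poinas,GL}.
Arai~\cite{Arai2023} adapted it to categorical and ordinal variables in two steps.
The first is a structure on the matrix that gives probability zero to illegal patterns of dummy variables.
The second is an extended diagonally dominant factorization $BC^{-1}$, which makes the remaining probabilities nonnegative without exponentially many constraints.
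In two fits to questionnaire data, the likelihoods with and without the factorization agreed to all reported digits.
That paper concludes that the second step loses no flexibility.

The closest earlier results concern the ordinary factorization, which corresponds to binary variables.
Johnson and Tsatsomeros~\cite{JT} studied when $BC^{-1}$ is a P-matrix.
Morris~\cite{Morris} found a $4\times4$ P-matrix that has no such factorization with row diagonally dominant factors; see also~\cite{MN}.
These results concern exact membership in a class of matrices and do not cover the extension to several categories.
On the statistical side, Anzai and Hino~\cite{AH} showed that repulsive determinantal processes cannot improve on independence for weakly positively associated targets.
There the obstacle is the sign of the dependence, which the Grassmann distribution does not restrict.
We know of no earlier bound on the loss of fit caused by the extended factorization.

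We show that the extended factorization depends on the order in which the categories are listed, even for nominal variables, and that it limits how far two variables can oscillate together along their orders.
This leads to a lower bound that is asymptotically best possible.
For a fixed number of variables and a growing number of categories, the worst-case Kullback--Leibler error of the factorization on structured distributions has the same limit as that of the independence model.
For distributions within a fixed factor of uniform, a random ordering already removes the gain in the limit.

Section~\ref{sec:main} describes the range of the factorization and proves these bounds.
Section~\ref{sec:examples} gives examples with explicit constants, examines reordering and mixtures as remedies, and presents an order-invariant alternative.
Section~\ref{sec:conclusion} concludes, and the Appendix proves an elementary lemma on sequences.

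Logarithms are natural, $H$ is entropy, $I(\cdot\,;\cdot)$ is mutual information, and $e_s$ is a unit coordinate vector.
A distribution is \emph{positive} if every combination of categories has positive probability.

\section{Range of the diagonally dominant parametrization}\label{sec:main}
We first rewrite both models in terms of one vector per category, which turns diagonal dominance into an inequality on total variation.
We then apply this inequality to two variables, and finally to any number of variables.

\subsection{Structure of the two models}
Let $\xi_j\in\{0,\dots,q_j\}$ for $j=1,\dots,f$, where $q_j\ge1$.
The dummy variables are indexed by $(j,t)$ with $1\le t\le q_j$.
The dummy $(j,t)$ indicates $\xi_j=t$ for a categorical variable and $\xi_j\ge t$ for an ordinal variable.
The set of dummies equal to one is $S$ with probability $\det M_{SS}/\det(I+M)$, where $M$ is the matrix written $\Lambda-I$ in~\cite{Arai2023}.

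In the \emph{structured model} $\cS$ of \cite[Proposition~1]{Arai2023}, row $(j,1)$ of $M$ is a free vector $\lambda_j^T$.
For $t\ge2$, row $(j,t)$ is $\lambda_j^T$ for a categorical variable and $-e_{(j,t-1)}^T$ for an ordinal variable.
The minors of illegal patterns then vanish, and the other principal minors are required to be nonnegative.

In the \emph{diagonally dominant model} $\cD$ we have $M=BC^{-1}$, with rows
\begin{align*}
 C_{(j,t)}&=\gamma_{j,t}\,(e_{(j,t)}-e_{(j,t+1)})^T\quad(t<q_j), & C_{(j,q_j)}&=c_j^T,\\
 B_{(j,t)}&=b_j^T\text{ (categorical) or }-C_{(j,t-1)}\text{ (ordinal)}\quad(t\ge2), & B_{(j,1)}&=b_j^T.
\end{align*}
Here $\gamma_{j,t}>0$, and the rows $B_{(j,1)}$ and $C_{(j,q_j)}$ are strictly diagonally dominant with positive diagonal entries.
By \cite[Proposition~2]{Arai2023} and its proof, $C$ is invertible and $\cD\subseteq\cS$.
That proposition also allows weak dominance of $b_j$ for a binary variable.
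This only adds limits of members of $\cD$, which does not affect our approximation bounds.

For a distribution $P$, let $P^\otimes$ be the product of its one-variable margins, and put
\[
 \TC(P)=\KL(P\|P^\otimes),\qquad \loss(P)=\inf_{Q\in\cD}\KL(P\|Q),\qquad \gain(P)=\TC(P)-\loss(P).
\]
The total correlation $\TC(P)$ is the error of the independence model.
Thus $\gain(P)$ is the best improvement over independence, in expected log-likelihood per observation, that $\cD$ allows.
If $P\in\cS$, the structured model achieves the full improvement $\TC(P)$.

Define the \emph{excess} of a real sequence $g=(g_0,\dots,g_n)$ by
\[
 \ex(g)=\sum_{t=1}^n|g_t-g_{t-1}|-|g_0|-|g_n|.
\]
By the triangle inequality, deleting an interior term or an end term does not increase the excess.
Keeping only one, two or three terms gives the following facts.
\begin{itemize}
\item[(E1)] $\ex(g)\ge-2|g_t|$ for every $t$.
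\item[(E2)] If $g$ has a zero or takes both signs, then $\ex(g)\ge0$.
\item[(E3)] If $s<t<u$, $g_sg_t\le0$ and $g_tg_u\le0$, then $\ex(g)\ge2|g_t|$.
\end{itemize}

\begin{proposition}\label{prop:form}
Let $Q$ be a distribution of $(\xi_1,\dots,\xi_f)$.
The following statements hold whichever variables are declared categorical or ordinal.
\begin{itemize}
\item[(i)] $Q\in\cS$ if and only if $Q(0,\dots,0)>0$ and $Q(x)=\det(v_{1,x_1},\dots,v_{f,x_f})$ for some vectors $v_{j,t}\in\R^f$.
\item[(ii)] $Q\in\cD$ if and only if there are weights $\rho_{j,t}>0$ and vectors $v_{j,t}\in\R^f$ such that
\begin{align}
 Q(x)&=\rho_{1,x_1}\cdots\rho_{f,x_f}\det(v_{1,x_1},\dots,v_{f,x_f}),\label{eq:form}\\
 v_{j,t}-v_{j,t-1}&=\sum_{i=1}^f\bigl(\mu_i(j,t)\,v_{i,0}+\nu_i(j,t)\,v_{i,q_i}\bigr)\qquad(1\le t\le q_j),\label{eq:steps}
\end{align}
with coefficients satisfying $\|\mu_i\|_1<1$ and $\|\nu_i\|_1<1$ for every $i$.
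\item[(iii)] A distribution with the representation in (ii) is positive, and every linear functional $\phi$ satisfies
\begin{equation}\label{eq:Z}
 \sum_{j=1}^f\ex\bigl(\phi(v_{j,0}),\dots,\phi(v_{j,q_j})\bigr)\le0.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(i) The minor $\det M_{SS}$ is the determinant of the matrix that has the rows of $M$ on $S$ and the rows of $I$ elsewhere.
Suppose $\xi_j=a\ge1$, and abbreviate $e_{(j,t)}$ to $e_t$.
In the categorical and ordinal codings, the rows of block $j$ are respectively
\[
 e_1,\dots,e_{a-1},\lambda_j,e_{a+1},\dots\qquad\text{and}\qquad\lambda_j,-e_1,\dots,-e_{a-1},e_{a+1},\dots
\]
These give the same determinant, so we may use the categorical coding.
Put
\begin{equation}\label{eq:v}
 v_{i,0}=e_i\in\R^f,\qquad v_{i,t}=(\lambda_1(i,t),\dots,\lambda_f(i,t))^T\quad(t\ge1).
\end{equation}
Expansion along the unit columns gives $\det(v_{1,x_1},\dots,v_{f,x_f})=\det M_{SS}$.
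The normalizing constant can be absorbed into the vectors of one variable.
Conversely, if $Q(0,\dots,0)>0$, a linear map with positive determinant brings any family of vectors representing $Q$ to the form~\eqref{eq:v}.

(iii) Apply $\phi$ to~\eqref{eq:steps}, take absolute values, and sum over $(j,t)$.
This gives~\eqref{eq:Z}.
All the vectors lie in the span of the end vectors $v_{i,0},v_{i,q_i}$, and this span is $\R^f$ because $Q\ne0$.
Hence~\eqref{eq:Z} is strict when $\phi\ne0$.
If $Q(x)=0$, some $\phi\ne0$ vanishes on every $v_{j,x_j}$.
All terms of~\eqref{eq:Z} are then nonnegative by (E2), a contradiction.

(ii) In both codings, $BC^{-1}$ has the structured form with $\lambda_j^TC=b_j^T$.
In the notation~\eqref{eq:v}, these $f$ equations read
\begin{equation}\label{eq:VC}
 \sum_i\sum_{s\ge1}v_{i,s}\,C_{(i,s)}=\sum_iv_{i,0}\,b_i^T.
\end{equation}
The dominance conditions hold exactly when we can write
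\[
 b_i=\gamma_{i,0}(e_{(i,1)}+\mu_i),\qquad c_i=\gamma_{i,q_i}(e_{(i,q_i)}-\nu_i)
\]
with $\gamma_{i,0},\gamma_{i,q_i}>0$ and $\|\mu_i\|_1,\|\nu_i\|_1<1$.
Column $(j,t)$ of~\eqref{eq:VC} is then precisely~\eqref{eq:steps} for the vectors $\gamma_{j,t}v_{j,t}$.
Taking $\rho=1/\gamma$ and absorbing the normalizing constant proves necessity.

Conversely, suppose that~\eqref{eq:form} and~\eqref{eq:steps} hold.
By (iii), a linear map with positive determinant brings the vectors $\rho_{j,t}v_{j,t}$ to the form~\eqref{eq:v}, and it preserves~\eqref{eq:steps}.
Put $\gamma=1/\rho$ and define $b_i,c_i$ as above.
Then~\eqref{eq:VC} holds, so $Q\in\cD$.
\end{proof}

By (i), the positive members of $\cS$ remain in $\cS$ when categories are reordered.
Taking $v_{j,t}=e_j$ in (ii) shows that $\cD$ contains every positive product distribution, so $0\le\gain(P)\le\TC(P)$.

Call a positive distribution \emph{tame} if it has a representation~\eqref{eq:form}, with positive weights, that satisfies~\eqref{eq:Z} for all $\phi$.
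Our lower bounds use only that the members of $\cD$ are tame.

\begin{proposition}\label{prop:closed}
If $Q$ is tame, so is every distribution obtained from it by summing out some variables and conditioning on the values of others.
\end{proposition}

\begin{proof}
It suffices to remove variable $f$.
Put $\bar v=v_{f,c}$ when conditioning on $\xi_f=c$, and $\bar v=\sum_c\rho_{f,c}v_{f,c}$ when summing.
By positivity $\bar v\ne0$, and $\det(\cdot,\dots,\cdot,\bar v)$ is a determinant on $\R^f/\R\bar v$.
A functional on this quotient is a functional $\phi$ with $\phi(\bar v)=0$.
For such $\phi$, the last term of~\eqref{eq:Z} is nonnegative by (E2) and can be dropped.
\end{proof}

\subsection{Two variables}
Write $[\cdot,\cdot]$ for the determinant on $\R^2$.
A tame two-way table satisfies
\begin{equation}\label{eq:Z2}
 Q(a,b)=\rho_a\sigma_b[v_a,w_b],\qquad \ex([u,v_\bullet])+\ex([u,w_\bullet])\le0\quad\text{for all }u\in\R^2,
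\end{equation}
where the bullet marks the running index.
Since $[v_a,w_0]>0$, the vectors $v_a$ lie in an open half-plane and are ordered by angle.
The same holds for the $w_b$.

By Proposition~\ref{prop:form}(i), the positive tables in $\cS$ are those of rank at most two.
Their column profiles $P(\cdot\mid\xi_2=b)$ therefore lie on a line.

\begin{proposition}\label{prop:two}
\leavevmode
\begin{itemize}
\item[(i)] A positive table in $\cS$ belongs to $\cD$ if its column profiles move monotonically along their line.
This is always so when $\xi_2$ is binary, and can always be arranged by reordering the categories of $\xi_2$.
\item[(ii)] For every tame table, all rows $a_0<a_1<a_2$ and all columns $b_0<b_1<b_2$,
\begin{equation}\label{eq:OR}
 \min_{a\in\{a_0,a_2\},\ b\in\{b_0,b_2\}}\ \frac{Q(a_1,b_1)\,Q(a,b)}{Q(a_1,b)\,Q(a,b_1)}\le2.
\end{equation}
The constant $2$ is best possible for $3\times3$ tables in $\cD$.
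\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $\beta$ and $\alpha$ be the first and last columns, scaled so that their last entries equal one.
By monotonicity, column $b$ is $\sigma_b(\tau_b\alpha+(1-\tau_b)\beta)$ with $\sigma_b>0$ and $0=\tau_0\le\dots\le\tau_{q_2}=1$.
Choose $\rho_a>0$, with $\rho_{q_1}=1$, decreasing so fast that $\alpha_a/\rho_a$ and $\beta_a/\rho_a$ both increase.
The table is $\rho_a\sigma_b[v_a,w_b]$ for
\[
 v_a=(\alpha_a/\rho_a,\,-\beta_a/\rho_a),\qquad w_b=(1-\tau_b,\,\tau_b).
\]
Express the increments of $v$ through $w_0=e_1$ and $w_{q_2}=e_2$.
The absolute values of the coefficients sum to $1-\alpha_0/\rho_0$ and $1-\beta_0/\rho_0$, respectively.
For $0<\eta<\min(\alpha_0,\beta_0)/\rho_0$, write
\[
 w_b-w_{b-1}=(\tau_b-\tau_{b-1})\bigl(-(1-\eta)v_{q_1}+\eta w_{q_2}-\eta w_0\bigr).
\]
Each end vector is used with total coefficient less than one, so Proposition~\ref{prop:form}(ii) applies.

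(ii) By the Pl\"ucker identity, the odds ratio in~\eqref{eq:OR} equals
\begin{equation}\label{eq:pl}
 1+\frac{[v_a,v_{a_1}]\,[w_b,w_{b_1}]}{[v_a,w_{b_1}]\,[v_{a_1},w_b]}.
\end{equation}
Suppose that all four ratios exceed $2$.
Then $v_{a_0}$ and $v_{a_2}$ lie strictly on the same side of $v_{a_1}$.
Let $v_a$ be the one nearer to $v_{a_1}$ in angle.
Fact (E3) applies to $[v_a,v_\bullet]$ at $a_0,a_1,a_2$.
Together with~\eqref{eq:Z2} and (E1), it gives
\[
 2\,|[v_a,v_{a_1}]|\le\ex([v_a,v_\bullet])\le-\ex([v_a,w_\bullet])\le2\,[v_a,w_{b_1}].
\]
In the same way, $|[w_b,w_{b_1}]|\le[v_{a_1},w_b]$ for some $b\in\{b_0,b_2\}$.
For this pair $(a,b)$, expression~\eqref{eq:pl} is at most $2$, a contradiction.

For sharpness, let $0<s<1$ and take $v_0=v_2=e_1$, $v_1=e_1+se_2$, $w_0=w_2=e_2$, $w_1=e_2-se_1$.
The four increments are $sw_0$, $-sw_2$, $-sv_0$ and $sv_2$, so the normalized table lies in $\cD$.
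All four odds ratios equal $1+s^2$.
\end{proof}

\subsection{A bound on local associations}
We next show that a large tame table is nearly independent on most of its small subtables.
For a pair of rows $s=\{a<a'\}$ and a pair of columns $t=\{b<b'\}$, define
\[
 \pi^s_c=\frac{Q(a',c)}{Q(a,c)+Q(a',c)},\qquad
 \tilde\pi^t_c=\frac{Q(c,b')}{Q(c,b)+Q(c,b')},\qquad
 \delta(s,t)=\min\bigl(|\pi^s_b-\pi^s_{b'}|,\ |\tilde\pi^t_a-\tilde\pi^t_{a'}|\bigr).
\]
Equivalently, $\delta(s,t)$ is the absolute determinant of the $2\times2$ subtable, divided by the larger of the product of its row sums and the product of its column sums.
A \emph{chain} is a family of pairs $\{a_i,a_i'\}$ with $a_1<a_1'<a_2<a_2'<\cdots$.

\begin{proposition}\label{prop:sum}
For a tame table, a chain $\mathcal A$ of row pairs and a chain $\mathcal B$ of column pairs,
\[
 \sum_{s\in\mathcal A}\sum_{t\in\mathcal B}\delta(s,t)\le10\,|\mathcal A|+2\,|\mathcal B|.
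\]
\end{proposition}

\begin{proof}
For a row pair $s=\{a<a'\}$, put $\bar v_s=\rho_av_a+\rho_{a'}v_{a'}$, $g=[\bar v_s,v_\bullet]$ and $D=[v_a,v_{a'}]$.
Then $g_a=-\rho_{a'}D$ and $g_{a'}=\rho_aD$.
Call $s$ \emph{separating} if $g_cg_a>0$ for all $c\le a$ and $g_cg_{a'}>0$ for all $c\ge a'$.

First suppose that $s$ is not separating.
Put $\kappa=|D|\min(\rho_a,\rho_{a'})$ and $n_b=[\bar v_s,w_b]>0$.
We have $\ex(g)\ge2\kappa$, by (E2) if $D=0$ and by (E3) otherwise.
Hence~\eqref{eq:Z2} and (E1) give
\[
 2\kappa\le\ex(g)\le-\ex(n)\le2\min_bn_b.
\]
In particular, $\ex(n)\le0$.
For $y\in[0,1]$, let $u=(1-y)\rho_{a'}v_{a'}-y\rho_av_a$, so that $[u,w_b]=n_b(\pi^s_b-y)$.
Using~\eqref{eq:Z2} and (E1) again,
\[
 \ex\bigl(n(\pi^s-y)\bigr)\le2\min\bigl(|[u,v_a]|,\,|[u,v_{a'}]|\bigr)\le2\kappa\le2\min_bn_b.
\]
Lemma~\ref{lem:var} in the Appendix now yields
\begin{equation}\label{eq:ten}
 \sum_b|\pi^s_b-\pi^s_{b-1}|\le10\qquad\text{whenever $s$ is not separating.}
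\end{equation}
Since $\mathcal B$ is a chain, these row pairs contribute at most $10|\mathcal A|$.

For a separating $s\in\mathcal A$, let $J_s$ be the interval of angles between $v_a$ and $v_{a'}$.
It contains the angle of $\bar v_s$.
Every other pair of $\mathcal A$ comes entirely before $a$ or entirely after $a'$, so its interval does not contain that angle.
It follows that no angle lies in three of the intervals $J_s$.
Otherwise, two of the three vectors $\bar v_s$ would lie weakly on the same side of that angle, and the interval of the farther one would contain the angle of the nearer one.

For fixed $t$, the number $\tilde\pi^t_c\in[0,1]$ is a ratio of linear functions of $v_c$ with positive denominator.
It is therefore monotone in the angle of $v_c$.
Its changes over the intervals $J_s$ sum to at most $2$, so the separating pairs contribute at most $2|\mathcal B|$.
\end{proof}

\subsection{Comparison with the independence model}
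In the next result, the true distribution need not be a Grassmann distribution.

\begin{proposition}\label{prop:random}
For every $f\ge2$ and $0<\theta\le1$, there are numbers $\varepsilon_k\to0$ with the following property.
Let $P$ be a distribution of $f$ variables with $k$ categories each, such that $\theta\le k^fP(x)\le1/\theta$ for all $x$.
If the categories of the variables are put in independent, uniformly random orders, then
\[
 \mathbb E\,\gain(P)\le\varepsilon_k.
\]
\end{proposition}

\begin{proof}
Fix an integer $1\le\ell\le k$, and cut the list of $k$ positions into intervals of lengths between $\ell$ and $2\ell$.
Let $T_j$ be the interval containing $\xi_j$.
A value $\tau$ of $T=(T_1,\dots,T_f)$ is a box, and $P_\tau$, $Q_\tau$ denote distributions conditioned on it.

\emph{Dependence within boxes.}
We claim that, for every ordering,
\begin{equation}\label{eq:within}
 \loss(P)\ge\sum_\tau P(\tau)\TC(P_\tau)-K/k,
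\end{equation}
where $K$ depends only on $f,\theta,\ell$.
Let $Q\in\cD$ and put
\[
 G_\tau=\TC(P_\tau)-\KL(P_\tau\|Q_\tau)=H(P_\tau^\otimes)+\mathbb E_{P_\tau}\log Q_\tau.
\]
Let $\Delta_\tau$ be the sum of $\delta$ over all $2\times2$ subtables of $Q$ in the box.
In such a subtable, two variables take two values each and the other variables are fixed.

Suppose $G_\tau>0$.
Then $-\mathbb E_{P_\tau}\log Q_\tau\le f\log(2\ell)$, while $P_\tau(x)\ge\theta^2(2\ell)^{-f}$ throughout the box.
Hence $Q_\tau(x)\ge\eta$ for some $\eta=\eta(f,\theta,\ell)>0$.
Each subtable of $Q_\tau$ has absolute determinant at most its value of $\delta$.
Its log odds ratio is therefore at most $\Delta_\tau/\eta^2$ in absolute value.

Fix a point $x^*$ of the box.
Changing $x^*$ into $x$ one coordinate at a time shows that $\log Q_\tau(x)$ differs from
\[
 \log Q_\tau(x^*)+\sum_j\bigl(\log Q_\tau(x_j,x^*_{-j})-\log Q_\tau(x^*)\bigr)
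\]
by a sum of at most $\binom f2$ such log odds ratios.
The displayed function is additive, so it has the same mean under $P_\tau$ and $P_\tau^\otimes$.
Gibbs' inequality gives $H(P_\tau^\otimes)+\mathbb E_{P_\tau^\otimes}\log Q_\tau\le0$.
Thus $G_\tau\le f^2\Delta_\tau/\eta^2$, and this bound also holds when $G_\tau\le0$.

To sum over the boxes, fix two variables and the values of all the others.
Fix also the positions, within an interval, of the two rows and of the two columns.
The intervals long enough to contain these positions supply a chain of row pairs and a chain of column pairs.
By Propositions~\ref{prop:closed} and~\ref{prop:sum}, the corresponding values of $\delta$ sum to at most $12k$.
Hence
\[
 \sum_\tau\Delta_\tau\le12f^2(2\ell)^4k^{f-1}.
\]
Since $P(\tau)\le(2\ell/k)^f/\theta$, we obtain $\sum_\tau P(\tau)G_\tau\le K/k$.
The chain rule gives $\KL(P\|Q)\ge\sum_\tau P(\tau)\KL(P_\tau\|Q_\tau)$, which proves~\eqref{eq:within}.

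\emph{Dependence between boxes.}
We have $I(\xi_j;T)=I(\xi_j;T_{-j})+H(T_j\mid T_{-j})$ and $\sum_jH(T_j\mid T_{-j})\le H(T)$.
Therefore
\begin{equation}\label{eq:between}
 \TC(P)-\sum_\tau P(\tau)\TC(P_\tau)=\sum_jI(\xi_j;T)-H(T)\le\sum_jI(\xi_j;T_{-j}).
\end{equation}
Let $U$ be the uniform distribution and $\psi=P/U$.
Let $\psi(a)\ge\theta$ be the $U$-mean of $\psi$ given $\xi_j=a$, and let $\psi(a,\tau_{-j})$ be its $U$-mean given also $T_{-j}=\tau_{-j}$.
Mutual information is at most the divergence from any product distribution, and that divergence is at most the chi-square divergence.
Comparing with $P_{\xi_j}\otimes U_{T_{-j}}$ gives
\[
 I(\xi_j;T_{-j})\le\theta^{-1}\,\mathbb E_U\bigl(\psi(\xi_j,T_{-j})-\psi(\xi_j)\bigr)^2.
\]
Under the random ordering, $\tau_{-j}$ is a product of $f-1$ independent uniformly random sets of categories, each of size at least $\ell$.
Reveal these sets one at a time.
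Each martingale increment of $\psi(a,\tau_{-j})$ is the error of a sample mean, drawn without replacement from numbers in $[0,1/\theta]$.
Its variance is at most $1/(\theta^2\ell)$.
Hence $\mathbb E\,I(\xi_j;T_{-j})\le f/(\theta^3\ell)$.

Combining this with~\eqref{eq:within} and~\eqref{eq:between} gives
\[
 \mathbb E\,\gain(P)\le\frac{f^2}{\theta^3\ell}+\frac{K(f,\theta,\ell)}{k}.
\]
The minimum of the right side over $1\le\ell\le k$ tends to zero as $k\to\infty$.
\end{proof}

Let $\cS_{f,k}$ be the structured model for $f$ variables with $k$ categories each.
The worst-case error of the independence model on these families is
\[
 \Gamma_f=\sup_k\ \sup_{P\in\cS_{f,k}}\TC(P).
\]
The inner supremum is nondecreasing in $k$, since a category can be split into copies.

\begin{proposition}\label{prop:worst}
For every $f\ge2$,
\[
 \lim_{k\to\infty}\ \sup_{P\in\cS_{f,k}}\loss(P)=\Gamma_f.
\]
Moreover, $\Gamma_f\ge(f-1)\log2$ and $\Gamma_2=\log2$.
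\end{proposition}

\begin{proof}
The upper bound follows from $\loss\le\TC$.
For the lower bound, take $P_0\in\cS_{f,k_0}$.
Replacing $v_{j,a}$ by $v_{j,a}+\epsilon\sum_cv_{j,c}$ and normalizing gives positive members of $\cS_{f,k_0}$ that tend to $P_0$ as $\epsilon\downarrow0$.
So we may assume that $P_0$ is positive.

Split each category into $\lfloor k/k_0\rfloor$ or $\lceil k/k_0\rceil$ equally likely copies, so that every variable has $k$ categories.
The result lies in $\cS_{f,k}$ under every ordering and has total correlation $\TC(P_0)$.
It satisfies the hypothesis of Proposition~\ref{prop:random} with $\theta$ independent of $k$.
Some ordering therefore has loss at least $\TC(P_0)-\varepsilon_k$.

For the bound on $\Gamma_f$, take $v_{j,0}=e_j$ for all $j$, $v_{j,1}=e_{j+1}$ for $j<f$, and $v_{f,1}=(-1)^{f-1}e_1$.
These vectors represent $f$ identical fair bits, whose total correlation is $(f-1)\log2$.
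For $f=2$, every column profile is a mixture of the two extreme profiles.
The variables are then independent given a binary latent variable, so $\TC\le\log2$.
\end{proof}

\section{Examples and possible remedies}\label{sec:examples}

\subsection{Three categories}
Consider two three-level items on which a small group of respondents chooses the middle answer twice, while all others choose the extremes independently:
\[
 P_\epsilon=\begin{bmatrix}c&0&c\\0&\epsilon&0\\c&0&c\end{bmatrix},\qquad c=\frac{1-\epsilon}4,\qquad0<\epsilon\le\frac15.
\]
The table has rank two, so it lies in $\cS$.
Its total correlation is $-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon)$.

\begin{proposition}\label{prop:three}
We have $\gain(P_\epsilon)\le4\epsilon$.
In particular, $\gain(P_\epsilon)/\TC(P_\epsilon)\to0$ as $\epsilon\to0$.
\end{proposition}

\begin{proof}
Given $Q\in\cD$, choose a corner $(a,b)$ at which the odds ratio in~\eqref{eq:OR} is at most $2$.
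Form $P'$ from $P_\epsilon$ by subtracting $\epsilon$ at $(1,1)$ and $(a,b)$, and adding $\epsilon$ at $(1,b)$ and $(a,1)$.
Then
\[
 \mathbb E_{P_\epsilon}\log Q\le\mathbb E_{P'}\log Q+\epsilon\log2\le-H(P')+\epsilon\log2.
\]
Also $H(P')-H(P_\epsilon)=-\epsilon\log\epsilon+c\log c-(c-\epsilon)\log(c-\epsilon)\ge\epsilon\log(c/\epsilon)$.
Thus $\KL(P_\epsilon\|Q)\ge\epsilon\log(c/(2\epsilon))$, and $\gain(P_\epsilon)\le\epsilon\log8-\log(1-\epsilon)\le4\epsilon$.
\end{proof}

\subsection{Many categories}
For even $k$, the \emph{parity distribution} on a $k\times k$ table is
\[
 P^{\rm par}(a,b)=k^{-2}\bigl(1+(-1)^{a+b}\bigr).
\]
It has rank two and lies in $\cS$.
Listing the even categories first would remove its loss, by Proposition~\ref{prop:two}(i) and a limit.

To defeat every ordering, we borrow the address function from Boolean complexity.
The \emph{address distribution} has two variables $a,b$ with $k$ categories and $2k$ binary variables $z_0,\dots,z_{k-1},z'_0,\dots,z'_{k-1}$, written as signs with base value $+1$:
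\[
 P^{\rm add}(a,b,z,z')=k^{-2}4^{-k}(1+z_az'_b).
\]
To see that it lies in $\cS$, take one basis vector per variable, named $e_X,e_Y,e_a,e'_b$.
Assign to the values $a$, $b$, $z_a$, $z'_b$ the respective vectors
\begin{equation}\label{eq:add}
 e_X+e_a,\qquad e_Y+e'_b,\qquad e_a+z_ae_Y,\qquad e'_b-z'_be_X.
\end{equation}
The resulting matrix has unit diagonal.
Its off-diagonal entries form exactly one directed cycle, of length four and weight $-z_az'_b$, so its determinant is $1+z_az'_b$.

Both distributions are uniform on half of the states and have uniform margins, so both have $\TC=\log2$.
We bound the Hellinger affinity $\Aff(P,Q)=\sum_x\sqrt{P(x)Q(x)}$.
By Jensen's inequality, $\KL(P\|Q)\ge-\log\bigl(\Aff(P,Q)^2\bigr)$.

\begin{proposition}\label{prop:explicit}
\leavevmode
\begin{itemize}
\item[(i)] For the natural ordering and every tame $Q$, we have $\Aff(P^{\rm par},Q)^2\le\frac12(1+24/k)$.
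Moreover,
\[
 \frac{\log2}{k}\le\gain(P^{\rm par})\le\frac{24}{k}.
\]
\item[(ii)] For every ordering of the categories and every $Q$ that is tame in that ordering, we have $\Aff(P^{\rm add},Q)^2\le\frac12(1+51/\sqrt k)$.
Hence $\gain(P^{\rm add})\le51/\sqrt k$ under every ordering.
\end{itemize}
\end{proposition}

\begin{proof}
Read a sign sequence $z\in\{\pm1\}^k$ as the steps of a walk from $0$.
Let $W$ be the endpoint of the walk and $R$ its maximum minus its minimum.
Define $W',R'$ from a second sequence $z'$.
We claim that every tame $k\times k$ table satisfies
\begin{equation}\label{eq:signs}
 \Bigl(\sum_{a,b:\ z_a=z'_b}\sqrt{Q(a,b)}\Bigr)^2\le\frac{(k+|W|)(k+|W'|)}4+5kR'+kR.
\end{equation}

The steps that cross a given half-integer level alternate in sign.
Pair the first with the second, the third with the fourth, and so on.
This partitions the rows into $|W|$ singletons and $(k-|W|)/2$ pairs of opposite signs, and the pairs form at most $R$ chains.
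Treat the columns in the same way.
The table is thereby cut into $(k+|W|)(k+|W'|)/4$ pieces.

A piece of mass $m$ that involves a singleton has at most one entry with $z_a=z'_b$.
It contributes at most $\sqrt m$ to the sum.
In a $2\times2$ piece, the entries with $z_a=z'_b$ form a diagonal.
If the column sums are $m_0,m_1$, these entries are $\pi m_0$ and $(1-\pi')m_1$, where $\pi,\pi'$ are the shares of one row in the two columns.
By the Cauchy--Schwarz inequality, they contribute at most $\sqrt{m(1+|\pi-\pi'|)}$.
The same argument applies to the rows, so the contribution is at most $\sqrt{m(1+\delta)}$.

A further application of Cauchy--Schwarz bounds the left side of~\eqref{eq:signs} by the number of pieces plus $\sum\delta$.
Proposition~\ref{prop:sum}, applied to each row chain and each column chain, gives $\sum\delta\le10(k/2)R'+2(k/2)R$.
This proves~\eqref{eq:signs}.

(i) Alternating signs have $W=W'=0$ and $R=R'=1$.
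Multiplying~\eqref{eq:signs} by $2/k^2$ gives the affinity bound, and hence the upper bound on the gain.
For the lower bound, let $b$ be uniform.
Let $a$ be uniform on the even categories when $b=0$, and uniform on all categories otherwise.
This table gains $(\log2)/k$.
It is a limit of positive tables with monotone profiles, which lie in $\cD$ by Proposition~\ref{prop:two}(i).

(ii) Given $(z,z')$, the conditional table of $Q$ is tame by Proposition~\ref{prop:closed}.
Cauchy--Schwarz over $(z,z')$ bounds $\Aff(P^{\rm add},Q)^2$ by $2/k^2$ times the mean of the right side of~\eqref{eq:signs} over uniform signs.
The signs are independent and uniform in whichever order the categories are read.
We have $\mathbb E|W|\le\sqrt k$, and the reflection principle gives $\mathbb ER\le2\,\mathbb E|W|$.
Hence
\[
 \Aff(P^{\rm add},Q)^2\le\tfrac12\bigl((1+k^{-1/2})^2+48k^{-1/2}\bigr)\le\tfrac12\bigl(1+51k^{-1/2}\bigr).\qedhere
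\]
\end{proof}

\subsection{Comparison with the latent class model}
It is suggested in~\cite{Arai2023} that mixtures of Grassmann distributions may need fewer components than latent class models.
With diagonally dominant components, even a single structured distribution can require exponentially many.

\begin{proposition}\label{prop:mix}
Let $P\in\cS$ be the product of $r$ independent copies of $P^{\rm par}$, or of $P^{\rm add}$.
Put $\epsilon=24/k$ in the first case and $\epsilon=51/\sqrt k$ in the second.
If a mixture of $N$ members of $\cD$ is within total variation distance $1/2$ of $P$, then
\[
 N\ge\frac14\Bigl(\frac2{1+\epsilon}\Bigr)^r.
\]
In the first case the ordering is the natural one.
In the second, each component may use its own ordering.
\end{proposition}

\begin{proof}
The product lies in $\cS$ by taking direct sums of the vector representations.
For a tame $Q$, the margin of the first copy and the conditional distributions of the remaining copies are tame.
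Induction on $r$ therefore gives $\Aff(P,Q)^2\le((1+\epsilon)/2)^r$.
For a mixture,
\[
 \Aff\Bigl(P,\sum_i\alpha_iQ_i\Bigr)\le\sum_i\sqrt{\alpha_i}\,\Aff(P,Q_i)\le\sqrt N\Bigl(\frac{1+\epsilon}2\Bigr)^{r/2}.
\]
The affinity is at least one minus the total variation distance, which gives the claim.
\end{proof}

The bound is exponential in $r$ whenever $\epsilon<1$.
The product of $r$ parity distributions is exactly a latent class model with $2^r$ classes.
For this target, diagonally dominant components therefore give no improvement in the exponential rate as $k\to\infty$.

\subsection{Reordering with three variables}
Reordering recovers all positive structured distributions of two variables, by Proposition~\ref{prop:two}(i).
This is no longer true with three.
We have not tried to minimize the number of categories in the following example.

\begin{proposition}\label{prop:f3}
There is a positive $P\in\cS$ on three variables such that $\loss(P)>0$ under every ordering of the categories.
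\end{proposition}

\begin{proof}
Let the variables be $a\in\{1,2,3\}$, $b=(i,j)\in\{1,\dots,m\}^2$ with $m=14000$, and $z\in\{-1,0,1\}$.
Put
\[
 g_1=-1-2z,\qquad g_2=0,\qquad g_3=1-2z,\qquad h_b=(i+jz)/m,
\]
and let $P(a,b,z)\propto8+g_a+h_b$.
This weight lies in $[4,13]$.
Writing $g_a=g_a^0+zg_a^1$ and $h_b=h_b^0+zh_b^1$, it is the determinant of
\begin{equation}\label{eq:f3}
 (1,\,4+g_a^0,\,g_a^1),\qquad(-1,\,4+h_b^0,\,h_b^1),\qquad(0,\,-z,\,1).
\end{equation}
Hence $P\in\cS$.

Suppose that $\loss(P)=0$ for some ordering.
Then each conditional table given $z$ is a limit of tame tables.
The values $g_1,g_2,g_3$ are distinct, and their median is $g_1$, $g_2$, $g_3$ for $z=-1,0,1$, respectively.
So for two values of $z$, the category of $a$ listed second is not the median category.

Fix such a $z$, and let $s=\{a,a'\}$ consist of the category listed second and the median category.
Choose columns $b,b'$ with $h_b\ne h_{b'}$.
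In the limit table, the ratio of these columns is strictly monotone in $g_a$.
In a tame table, it is monotone in the angle of $v_a$.
In all sufficiently close tame tables, the median category therefore has the middle angle.
The third category then lies on the same side of $\bar v_s$ as the median category, although it is at the opposite end of the list.
Thus $s$ is not separating, and~\eqref{eq:ten} passes to the limit.

In the limit, $\pi^s_b=(8+g_{a'}+h_b)/(16+g_a+g_{a'}+2h_b)$.
Its derivative in $h_b\in[-1,2]$ has constant sign and absolute value at least $26^{-2}$.
So the sequence $h_b$ has total variation at most $6760$ for each of the two values of $z$.
However, two distinct categories $b$ differ in $h_b$ by at least $1/m$ for one of these two values.
This gives $(m^2-1)/m\le13520$, which is false.
\end{proof}

\subsection{An order-invariant parametrization}
The losses above come from the way dominance is imposed on the dummy variables.
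It can instead be imposed on the vectors of Proposition~\ref{prop:form}(i).
Let $\cD^*$ consist of the distributions
\[
 Q(x)=\frac{\det(v_{1,x_1},\dots,v_{f,x_f})}{\det\bigl(\sum_av_{1,a},\dots,\sum_av_{f,a}\bigr)},\qquad
 v_{j,a}(j)>\sum_{i\ne j}|v_{j,a}(i)|\quad\text{for all }j,a.
\]
This is the usual dominance criterion, applied in the setting of the vertical block P-matrices of Cottle and Dantzig~\cite{CD}.

\begin{proposition}\label{prop:repair}
The family $\cD^*$ consists of positive members of $\cS$ and is invariant under reordering of categories.
For $f=2$ it contains every positive member of $\cS$.
Its closure contains the target distributions of Propositions~\ref{prop:three}--\ref{prop:f3}.
\end{proposition}

\begin{proof}
A strictly column diagonally dominant matrix with positive diagonal has positive determinant, and multilinearity gives the normalization.
The conditions do not involve the order of the categories.

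For a positive table of rank at most two, extend the segment of column profiles slightly at both ends.
This gives $P(a,b)=\alpha_a\alpha'_b+\beta_a\beta'_b$ with all four factors positive.
The dominant vectors $(\alpha_a+\beta_a,\,\alpha_a-\beta_a)$ and $(\beta'_b-\alpha'_b,\,\alpha'_b+\beta'_b)$ have determinant $2P(a,b)$.
Positive tables are dense in $\cS$, so $P_\epsilon$ and $P^{\rm par}$ lie in the closure.

The vectors~\eqref{eq:add} are weakly dominant, and hence limits of strictly dominant vectors.
Independent products correspond to direct sums.
Finally, the vectors~\eqref{eq:f3} become strictly dominant under the linear map $(y_1,y_2,y_3)\mapsto(y_2/8+y_1/2,\ y_2/8-y_1/2,\ y_3/3)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We described the range of the extended diagonally dominant parametrization and derived an inequality that limits oscillation along the list of categories.
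For a fixed number of variables and many categories, its worst-case error on the structured model tends to that of the independence model.
Reordering removes the loss for two variables but not in general, and mixtures may need exponentially many components.
For two variables with monotone profiles there is no loss.
This may help to explain the Likert-scale experiments of~\cite{Arai2023}, although those involve more than two variables.

The family $\cD^*$ does not depend on the ordering and needs only determinants of size $f$.
We do not claim that it contains $\cD$, or that it is dense in $\cS$, when $f\ge3$.
The best rate in Proposition~\ref{prop:random} also remains open.

\appendix
\section{A variation bound for ratios}

\begin{lemma}\label{lem:var}
Let $n_0,\dots,n_N>0$ have minimum $n_*$, and let $\pi_0,\dots,\pi_N\in[0,1]$.
Suppose that $\ex(n)\le0$ and that $\ex(n(\pi-y))\le2n_*$ for $y=\pi_0$ and $y=\pi_N$.
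Then $\sum_b|\pi_b-\pi_{b-1}|\le10$.
\end{lemma}

\begin{proof}
Split the sequences at a minimizer of $n$.
The excess does not increase on subsequences and is unchanged by reversal.
It therefore suffices to prove the bound $5$ when $n_0=n_*$, using only $y=\pi_N$.

Put $h=n(\pi-\pi_N)$, so that $h_N=0$.
Wherever consecutive terms of $h$ have strictly opposite signs, insert the point with $h=0$ on the segment joining the two values of $(n,h)$.
At this point $\pi=\pi_N$.
The insertion does not change $n_*$, the two excesses, or the total variation of $\pi$.
Afterwards $|h|$ has the same total variation as $h$, and $d=|h|/n\in[0,1]$ has the same total variation as $\pi$.

Write $x_+=\max(x,0)$.
Since $n_0=n_*$ and $h_N=0$,
\[
 \ex(n)=2\sum_b(n_{b-1}-n_b)_+-2n_*,\qquad \ex(h)=2\sum_b\bigl(|h_b|-|h_{b-1}|\bigr)_+.
\]
By hypothesis, each of these two sums is at most $n_*$.
The identity
\[
 d_b-d_{b-1}=\frac{|h_b|-|h_{b-1}|+d_{b-1}(n_{b-1}-n_b)}{n_b}
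\]
then gives $\sum_b(d_b-d_{b-1})_+\le2$.
As $d$ ends at zero, its total variation is $d_0+2\sum_b(d_b-d_{b-1})_+\le5$.
\end{proof}

\end{document}
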